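# Sublinear Approximation Ratios for Most Relevant Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) asks for the partial instantiation of $n$ target variables with the largest generalized Bayes factor. We give randomized polynomial-time algorithms with proven approximation ratios, assuming access to exact inference and to one full instantiation of maximum likelihood. In any Bayesian network the ratio is $O(n^{\varepsilon}\min\{Ln^{3/10},L^{2/3}n^{1/3}\})$, where $L=\lceil\log_2(2/P(\mathbf e))\rceil$ and $\varepsilon>0$ is any constant. If the targets are a priori independent given one variable with a bounded number of states, the ratio is $O(n^{1/4+\varepsilon})$ for all evidence. This last exponent is optimal under the Hypergraph Dense versus Random conjecture. With inference alone, the same ratios hold against all explanations whose posterior probability is at least inverse polynomial.

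## 1 Introduction

MRE selects both the variables that should appear in an explanation and their states (Yuan, Lim, & Lu 2011). Lim and Yuan (2010) proved that it is $NP^{PP}$-complete when the size of the explanation is prescribed. They also proposed local search methods and evaluated them on benchmarks. Later work developed further heuristics (Yuan, Lim, & Littman 2011) and exact branch-and-bound algorithms (Zhu & Yuan 2016). These papers leave a basic question open. When inference is affordable, how good an explanation can an efficient search guarantee?

In this paper we prove ratios that are polynomially smaller than the number $n$ of targets. The algorithms use exact inference. Given a full instantiation of maximum likelihood, they compete with every explanation. Without one, they compete with every explanation of non-negligible posterior probability.

Our main result makes no assumption on the network. For evidence of constant probability its ratio is $O(n^{3/10+\varepsilon})$. The ratio stays at $n^{1-\Omega(1)}$ as long as $\log(1/P(\mathbf e))\le n^{1-\Omega(1)}$. Extending this to all evidence would give an $n^{1-\Omega(1)}$ ratio for Nearest Codeword, where the best ratio known to us is $O(n/\log n)$ (Alon, Panigrahy, & Yekhanin 2009). For targets with one common cause that has a bounded number of states, we obtain the exponent $1/4$ and a matching conditional lower bound.

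The closest algorithmic work concerns covering problems. Chlamtáč, Dinitz, and Makarychev (2017) obtained the exponent $1/4$ for Minimum $k$-Union, and our common-cause algorithm calls theirs. General MRE contains Red-Blue Set Cover, for which Chlamtáč, Makarychev, and Vakilian (2023) obtained the exponent $1/3$. Our main result has to go below that exponent. It also has to handle an implicit, exponentially large set of elements to be covered. We do both with a forward search that adds whole blocks of variables at each step.

Section 2 fixes the definitions, and Section 3 proves the lower bounds. Section 4 presents the search methods and their guarantees. Section 5 proves the structural lemma behind the main guarantee.

## 2 Most Relevant Explanation

Let $X_1,\dots,X_n$ be the targets of a Bayesian network with rational parameters. Let $\mathbf e$ be evidence with $P(\mathbf e)>0$, and write $Q=P(\cdot\mid\mathbf e)$.

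**Definition 1.** *An* explanation *is a partial instantiation $\mathbf x$ of the targets with $0<P(\mathbf x)<1$. Its belief update ratio is $r(\mathbf x)=Q(\mathbf x)/P(\mathbf x)$, and its generalized Bayes factor is*

$$GBF(\mathbf x)=\frac{P(\mathbf e\mid\mathbf x)}{P(\mathbf e\mid\overline{\mathbf x})}=r(\mathbf x)\,\frac{1-P(\mathbf x)}{1-Q(\mathbf x)}.\tag{1}$$

*The value is $\infty$ if $Q(\mathbf x)=1$. MRE is the problem of maximizing $GBF$.*

We assume that an explanation exists. An *inference query* returns $P(\mathbf e)$, $P(\mathbf x)$ or $Q(\mathbf x)$ and counts as one step. On networks of bounded treewidth such queries take polynomial time (Lauritzen & Spiegelhalter 1988). An *ML instantiation* maximizes $P(\mathbf e\mid\mathbf z)$ over the full instantiations $\mathbf z$ of the targets with $P(\mathbf z)>0$.

**Definition 2.** *An algorithm* approximates MRE within $\rho$ *if, with probability at least $2/3$, its output $\mathbf x'$ satisfies $GBF(\mathbf x)\le\rho\,GBF(\mathbf x')$ in both of the following modes:*

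1. *given an ML instantiation, for all explanations $\mathbf x$, in polynomial time;*
2. *given only $\eta\in(0,1/2]$, for all $\mathbf x$ with $Q(\mathbf x)\ge\eta$, in time polynomial in the input size and $1/\eta$.*

## 3 Computational Complexity of Approximating MRE

We reduce from three problems.

- *Minimum $k$-Union* asks for $k$ of $n$ given sets with the smallest union.
- *Red-Blue Set Cover* gives $n$ sets of red and blue elements. It asks for a subfamily that covers all $k$ blue elements and as few red elements as possible.
- *Nearest Codeword* gives a matrix $M$ over $\mathbb F_2$ with $n$ columns and a vector $t\ne0$ in their span. It asks for the fewest columns whose span contains $t$.

The Hypergraph Dense versus Random conjecture concerns random uniform hypergraphs. It says that they cannot be distinguished efficiently from hypergraphs containing a small subhypergraph of slightly lower log-density. We take it to include randomized algorithms, and we use only one consequence: Minimum $k$-Union has no polynomial-time $O(n^{1/4-\varepsilon})$-approximation for any $\varepsilon>0$ (Chlamtáč, Dinitz, & Makarychev 2017, Conjecture 1.5 and its corollary).

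**Theorem 1.** *Let $\rho=\rho(n)\ge1$ be nondecreasing. Suppose a randomized polynomial-time algorithm, given inference and an ML instantiation, comes within a factor $\rho$ of every explanation with $Q(\mathbf x)\ge1/2$.*

*(a) If it does so on bounded-treewidth networks with $P(\mathbf e)\ge1/2$ whose targ独ets are a priori independent given one binary variable, then Minimum $k$-Union has an $O(\rho\log n)$-approximation.*

*(b) If it does so on naive Bayes networks with $P(\mathbf e)\ge1/2$, then Red-Blue Set Cover has an $O(\rho\log 2k)$-approximation.*

*(c) If it does so on all networks with $P(\mathbf e)\ge2^{-2n-2}$, then Nearest Codeword has a $2\rho$-approximation.*

Proof. All targets are binary. We write $\mathbf 0_S$ for the explanation that sets the targets in $S$ to zero.

In (a) and (b), the all-zero instantiation will have prior at least $1/2$ and likelihood $1$. Put $f(S)=P(\overline{\mathbf 0_S})$ and $u(S)=P(\mathbf e,\overline{\mathbf 0_S})$. Then $GBF(\mathbf 0_S)$ lies between $f(S)/(2u(S))$ and $f(S)/u(S)$, so it is at least $1/2$. An explanation containing a one has $GBF\le2$. It can therefore be replaced by any $\mathbf 0_S$ at a loss of a factor $4$. Hence the algorithm maximizes $f/u$ within $8\rho$.

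(a) We may assume that $k\ge2$ and that the sets $N(1),\dots,N(n)$ are nonempty, with union $V$. Toss a fair coin. On heads all targets are zero. On tails they are independently one with probability $1/k$.

Let $\mathbf z_v$ be the incidence vector of $v\in V$, and let $J$ be an independent uniform element of $V$. The evidence occurs with probability $1$ if $\mathbf X=\mathbf 0$, with probability $k^{-n}/(2P(\mathbf z_J))\le1$ if $\mathbf X=\mathbf z_J$, and never otherwise. Two chains of binary nodes perform these equality tests with bounded treewidth.

Now $f(S)=\Theta(\min\{|S|,k\}/k)$, and $u(S)$ is proportional to $|N(S)|$, the size of the union. We thus obtain a nonempty $S$, truncated to at most $k$ sets, with $|N(S)|/|S|=O(\rho)\,\mathrm{OPT}/k$. Remove $S$, decrease $k$ by $|S|$, and repeat. A harmonic sum bounds the total cost.

(b) We may assume that every set contains both colors. Let $V$ be the set of red elements. The root takes a default state with probability $1/2$. Otherwise it equals an element, each blue one being $|V|$ times as likely as each red one. Target $i$ indicates that the root lies in set $i$, and the evidence says that the root is not blue. Then

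$$f(S)/u(S)=1+|V|\,\mathrm{blue}(S)/\mathrm{red}(S),$$

where the second term is at least $1$. So we can maximize $\mathrm{blue}(S)/\mathrm{red}(S)$ within $16\rho$, and greedy covering finishes the proof.

(c) Let $P(\mathbf e)=\mu=2^{-2n-2}$. Given $\mathbf e$, the vector $\mathbf X$ is zero with probability $1/2$ and is otherwise a uniform unit vector. Given $\overline{\mathbf e}$, let $\mathbf X=M^{\top}z$, with $z$ uniform subject to $t\cdot z=1$. Parity gates realize this network. Gaussian elimination answers inference queries, and $\mathbf 0$ is an ML instantiation.

The probability $P(\mathbf 0_S\mid\overline{\mathbf e})$ is zero if the columns in $S$ span $t$, and is at least $2^{-n}$ otherwise. By (1), a spanning set $S$ scores between $n/(\mu|S|)$ and $2n/(\mu|S|)$. Every other explanation scores at most $2/\mu$. So either the output is a spanning set of size at most $2\rho\,\mathrm{OPT}$, or $n\le2\rho\,\mathrm{OPT}$ and we may return all the columns. □

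## 4 Search Methods for Approximating MRE

Fix a rational $\varepsilon>0$, and put

$$\rho_\varepsilon(n,L)=n^{\varepsilon}\min\{Ln^{3/10},\,L^{2/3}n^{1/3}\}.$$

Both theorems below are in the sense of Definition 2, with access to exact inference.

**Theorem 2.** *In every Bayesian network, MRE can be approximated within $O(\rho_\varepsilon(n,L))$, where $L=\lceil\log_2(2/P(\mathbf e))\rceil$.*

**Theorem 3.** *If the prior of the targets is given as a mixture of $m$ product distributions, MRE can be approximated within $O(mn^{1/4+\varepsilon})$.*

Under the conjecture of Section 3, Theorem 1(a) shows that the exponent in Theorem 3 is optimal already for $m=2$.

Both algorithms pass through a covering problem. There is a set $U$ of $n$ *items*, and item $u$ covers a subset $N(u)$ of an explicit set $V$ of *elements* with positive weights $w$. The cost of $S\subseteq U$ is $g(S)=w(N(S))$, where $N(S)=\bigcup_{u\in S}N(u)$. A monotone submodular function $f$ with $f(\emptyset)=0$ is available through value queries.

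**Definition 3.** *For $b>0$ and an integer $L\ge1$, a* $\rho$-cover *is a set $R$ with $g(R)\le\rho b$ such that $f(R)\ge(1-2^{-L})f(S)$ whenever $g(S)\le b$.*

### 4.1 Marginal Pivots and Sampling

Following Lim and Yuan, let the *pivot* $\pi_i$ be a most probable state of $X_i$ under $Q$. Let $\pi_S$ assign the pivots to the targets in $S$. The function $f(S)=1-P(\pi_S)$ is the probability of a union of events, so it is monotone and submodular.

**Lemma 1.** *Let $\rho\ge1$ and $L=\lceil\log_2(2/P(\mathbf e))\rceil$. If $\rho$-covers for this $f$ can be found in polynomial time for all $g$ and $b$, then MRE can be approximated within $64\rho$.*

Proof. We generate candidates and return the best explanation among them. Let $\mathbf x^*$ be the best explanation with which we must compete.

*First candidates.* Take all singletons, together with either the ML instantiation or $\lceil6/\eta\rceil$ full instantiations sampled from $Q$. Inference queries let us sample one variable at a time, with negligible error.

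An ML instantiation $\mathbf z$ has $r(\mathbf z)\ge r(\mathbf x^*)$. The completions $\mathbf z$ of $\mathbf x^*$ with $r(\mathbf z)<r(\mathbf x^*)/2$ have posterior mass at most $Q(\mathbf x^*)/2$. So in mode 2, some sample has $r(\mathbf z)\ge r(\mathbf x^*)/2$ with probability at least $0.9$.

By (1), $GBF\ge r$ whenever $r\ge1$. Also, some singleton explanation has $r\ge1$. The best first candidate $\mathbf x_0$ therefore satisfies

$$GBF(\mathbf x_0)\ge r(\mathbf x^*)/2\ge(1-Q(\mathbf x^*))\,GBF(\mathbf x^*)/2.$$

We are done unless $1-Q(\mathbf x^*)\le1/(16\rho)$. In that case $\mathbf x^*=\pi_{S^*}$ for some $S^*$.

Put $q(S)=1-Q(\pi_S)$ and $q_i=q(\{i\})$. We add the candidate $\pi_{\{i:q_i=0\}}$, whose score is infinite if $q(S^*)=0$. Assume from now on that $q(S^*)>0$.

*An explicit cost.* We sketch $q$ by importance sampling, as in (Badanidiyuru *et al.* 2012). For each $i$ with $q_i>0$, draw $M=8(n+5)$ samples from $Q(\cdot\mid X_i\ne\pi_i)$. Each sample $\mathbf z$ becomes an element. It is covered by the items $j$ with $z_j\ne\pi_j$, and its weight is

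$$w(\mathbf z)=\Big(M\sum_{j:z_j\ne\pi_j}1/q_j\Big)^{-1}.$$

For every $S$, the cost $g(S)$ has mean $q(S)$ and is a sum of independent terms in $[0,q(S)/M]$. By Chernoff and union bounds, $q/2\le g\le2q$ holds for all sets simultaneously with probability at least $0.9$.

*Second candidates.* For each power of two $b$ between the least positive $q_i$ and $2$, compute a $\rho$-cover $R$ and add $\pi_R$. There are polynomially many such $b$, and one of them lies in $[2q(S^*),4q(S^*))$. For that $b$,

$$q(R)\le8\rho\,q(S^*)\le1/2.$$

Since $P(\mathbf x^*)\ge P(\mathbf e)Q(\mathbf x^*)\ge2^{-L}$, we also have $f(R)\ge f(S^*)/2$ and $1-f(R)\le2(1-f(S^*))$. Thus $\pi_R$ is an explanation, and

$$GBF(\pi_R)=\frac{f(R)}{1-f(R)}\cdot\frac{1-q(R)}{q(R)}\ge\frac{GBF(\mathbf x^*)}{64\rho}.\qquad\square$$

### 4.2 Targets with a Common Cause

We use the following result: for every $\varepsilon>0$, Minimum $k$-Union has a polynomial-time $O(n^{1/4+\varepsilon})$-approximation (Chlamtáč, Dinitz, & Makarychev 2017, Theorem 1.6).

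Proof of Theorem 3. Fix one product component $P'$, and give item $i$ the value $\ell_i=-\ln P'(\pi_i)$. We find a set $R$ of cost $O(n^{1/4+\varepsilon})b$ such that $\ell(R)\ge\ell(S)$ whenever $g(S)\le b$. The union of these sets over the $m$ components is an $O(mn^{1/4+\varepsilon})$-cover, so Lemma 1 applies.

Discard the items that cost more than $b$. If a remaining item has infinite value, return it. If the remaining items together cost at most $b$, return them all. Otherwise sort them by decreasing value, and start with the shortest prefix $R=\{1,\dots,j\}$ that costs more than $b$. This prefix costs at most $2b$. Every feasible $S$ misses one of its items, so $\ell(R)\ge\ell(S\cap R)+\ell_j$. It remains to match the rest of $\ell(S)$ up to an error of $\ell_j$.

Items of value at most $\ell_j/(2n)$ contribute at most $\ell_j/2$ in total. Divide the other items after $j$ into $O(\log n)$ groups, with values within a factor $3$ in each group. Replace each relevant element $v$ by $\lceil w(v)|V|/b\rceil$ copies of weight $b/|V|$. This makes the instance unweighted and raises any cost by at most $b$.

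In each round and each group, run the Minimum $k$-Union algorithm on the unchosen items for every $k$. Add the largest answer whose cost is at most $2b$ times that algorithm's ratio, which we take to be $O(n^{1/4+\varepsilon/2})$. This answer has at least as many items as $S$ has left in the group. It therefore removes at least a third of the group's deficit in value. The total deficit starts at no more than $n\ell_j$, and $O(\log n)$ rounds reduce it to at most $\ell_j/2$. □

### 4.3 The Search Tree

Theorem 2 follows from Lemma 1 and the next result.

**Theorem 4.** *For every monotone submodular $f$ with $f(\emptyset)=0$, an $O(\rho_\varepsilon(n,L))$-cover can be found in deterministic polynomial time.*

In particular, let $f$ count blue elements, take $L=\lceil\log_22k\rceil$, and try every $b$. This gives the ratio $O(n^{3/10+\varepsilon}\log2k)$ for Red-Blue Set Cover.

Scale the weights so that $b=1$, and discard the items that cost more than $1$. Thus $|U|\le n$. If $L\ge n$, or if $n$ is below a constant depending on $\varepsilon$, return $U$. Otherwise we use the following parameters.

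- $T$ is a sufficiently large multiple of $60$, depending only on $\varepsilon$, and $\alpha_t=t/T$.
- $A$ is the least power of two that is at least $n^{\varepsilon/2}\min\{n^{3/10},(n/L)^{1/3}\}$.
- $\Sigma=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ is the set of *scales*.

**Views.** A *view* is a triple $\nu=(W,Y,s)$ with $\emptyset\ne W\subseteq U$, $Y\subseteq V$ and $s\in\Sigma$. An item $u\in W$ is *active* if $w(N(u)\cap Y)\le s$. The *density* of $v\in Y$ is the number of active items that cover $v$, divided by $|W|$. Let $B(\nu,p)$ be the set of elements of $Y$ with density at least $p$. Double counting gives

$$w(B(\nu,p))\le s/p.\tag{2}$$

**Histories.** A *history* of level $t\le T$ is a sequence $h=((W_0,b_0),\dots,(W_t,b_t))$. Its *containers* satisfy $U=W_0\supseteq\dots\supseteq W_t\ne\emptyset$, and a container of level $T$ is a singleton. Its *budgets* are $b_0=LA$ and $b_j\in A\Sigma$ for $j\ge1$.

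**Purchases.** A history $h$ of level $t<T$ starts from the set $Y$ of elements that its proper prefixes have not bought. It goes through the scales in decreasing order. At scale $s$ it records $Y_h(s)=Y$. It then buys $B((W_t,Y,s),s/b_t)$ and removes these elements from $Y$. By (2), it buys weight at most $|\Sigma|b_t$. This peeling adapts Lemma 3.1 of (Chlamtáč, Makarychev, & Vakilian 2023).

A history of level $T$, with container $\{u\}$, is *cheap* if the unbought part of $N(u)$ weighs at most $b_T$. In that case it buys this part.

The *views of $h$* are the triples $(W,Y_{h'}(s),s)$. Here $W$ is the last container of $h$, $s\in\Sigma$, and $h'$ is a prefix of $h$ of level below $T$, possibly $h$ itself.

**Children and tests.** We define these for all histories, by downward induction on the level. The children of a history of level $T-1$ are all its one-step extensions. Once the descendants of $h$ are defined, its *tests* are

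1. the containers of its children, and
2. the sets $\{u\text{ active in }\nu:\ w(N(u)\cap D)>z\}$, where $D=B(\nu',p')\setminus B(\nu,2p)$.

In the second case, $\nu$ is a view of $h$, $\nu'$ is a view of a descendant of $h$, $p,p'\in\Sigma$, and $z\ge0$. These tests are weighted versions of the backbone steps in (Bhaskara *et al.* 2010; Chlamtáč, Dinitz, & Makarychev 2017).

Now let $h$ have level below $T-1$. A *move* replaces a set $W$ by a nonempty test of the extension $(h,(W,b'))$, for any budget $b'$. The children of $h$ are the extensions, with any budget, whose container can be reached from the last container of $h$ in at most $2T^2$ moves.

The *search tree* consists of the root $((U,LA))$ and its descendants. Varying $z$ produces at most $n+1$ different sets. So if each history of some level has at most $n^c$ descendants, each has $n^{O(c+1)}$ tests. Each history one level up then has $n^{O(T^2(c+1))}$ descendants. Since $T$ is constant, the tree can be built in polynomial time.

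### 4.4 Block Forward Search

A *shape* is a sequence of budgets $b_1\ge\dots\ge b_T$. Put $k_1=2A/b_1$, and $k_t=2b_{t-1}/b_t$ for $t\ge2$. A *block* of this shape is a rooted subtree of the search tree with three properties:

- its nodes of level $t\ge1$ have budget $b_t$;
- its nodes of level $t-1$ have at most $k_t$ children;
- its nodes of level $T$ are cheap.

The items of a block are those at level $T$. Section 5 proves the following.

**Lemma 2.** *Every $S$ with $g(S)\le1$ is the union of the item sets of at most $K=(\log n)^{O(T)}$ blocks.*

**Algorithm 1** The block forward search algorithm

```
1: Build the search tree and set R = ∅
2: repeat L·⌈n^(ε/4)⌉ times
3:    Compute GROW(root, R) for every shape
4:    Add to R the result that increases f(R) most
5: return R

GROW(h, R), for h of level t and a fixed shape
1: if t = T then return the item of h if h is cheap, and ∅ otherwise
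2: G = ∅
3: repeat k_(t+1) times
4:    Compute GROW(h', R ∪ G) for every child h' with budget b_(t+1)
5:    Add to G the result that increases f(R ∪ G) most
6: return G
```

GROW is a recursive greedy procedure in the style of (Chekuri & Pál 2005).

Proof of Theorem 4. The recursion has constant depth, so the running time is polynomial.

Every element covered by an output item is bought on the path to that item. The root buys weight $O(LA\log n)$, and this purchase is the same in all rounds. One round selects at most $k_1\cdots k_t=2^tA/b_t$ nodes of level $t\ge1$, so it buys further weight $O(A\log n)$. Hence $g(R)=O(LAn^{\varepsilon/4}\log n)=O(\rho_\varepsilon(n,L))$.

We claim that GROW at a node of level $t$ gains at least a fraction $1/(T-t+1)$ of the best gain $\Delta$ offered by the part of a block below that node. This is clear for $t=T$. Suppose the children achieve the fraction $\theta$, and let $\Delta'$ be the gain that is returned. The best block uses at most $k_{t+1}$ children. By submodularity, each iteration gains at least $\theta(\Delta-\Delta')/k_{t+1}$. Thus $\Delta'\ge\theta\Delta/(1+\theta)$, which proves the claim.

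Let $g(S)\le1$. By Lemma 2 and submodularity, some block has gain at least $(f(S)-f(R))/K$. So every round removes at least a fraction $1/((T+1)K)$ of the deficit. For large $n$ we have $(T+1)K\le n^{\varepsilon/4}$, and the final deficit is at most $2^{-L}f(S)$. □

## 5 Analysis of the Search Tree

Fix a nonempty $S$ with $g(S)\le1$, and put $\Lambda=n^{1/T^2}$. Throughout, $n$ is large in terms of $T$, and "polylog" means $(\log n)^{O(T)}$. The constants in $O(1/T)$ are absolute.

### 5.1 A Subtree in Which the Solution Is Spread

We split $S$ by density-restoring partitions (Göös, Pitassi, & Watson 2017). Raising the exponent from level to level is an idea borrowed from Harder–Narasimhan filtrations.

**Lemma 3.** *There is a rooted subtree whose nodes $c$, with containers $W_c$, carry nonempty parts $S_c\subseteq S\cap W_c$. The root carries $S$, and the children of $c$ carry disjoint subsets of $S_c$. Moreover:*

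*(i) there are at least $2^{-T}|S|$ leaves, all of level $T$;*

*(ii) a non-root node $c$ has the least budget that is at least $A|S_c|/|S|$;*

*(iii) if $c$ has level $t<T$ and $X$ is a nonempty test of $c$, then $|S_c\cap X|\le\Lambda|S_c|(|X|/|W_c|)^{\alpha_t}$;*

*(iv) a child $c'$ of $c$, of level $t$, has $|S_{c'}|\ge\frac12|S_c|(|W_{c'}|/|W_c|)^{\alpha_t}$.*

Proof. Property (iii) is trivial at the root. Let $c$ have level $t-1$, where $t<T$. Let $S^\circ$ be the part of $S_c$ not yet assigned to a child. While $|S^\circ|\ge|S_c|/2$, create a child as follows.

Put $\phi(W)=|S^\circ\cap W|/|W|^{\alpha_t}$. Start at $W=W_c$, and make moves that multiply $\phi$ by more than $\Lambda$ for as long as possible. Since $\phi$ stays in $[1/n,n]$, there are at most $2T^2$ moves. The child receives the final container $W$, the part $S^\circ\cap W$, and the budget in (ii).

The stopping rule gives (iii), and $\phi(W)\ge\phi(W_c)$ gives (iv). At a node $c$ of level $T-1$, take all singletons of $S_c$ as children. Then (iv) follows from $|S_c|\le|W_c|$. Each level keeps at least half of the items, which gives (i). □

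We identify the leaves with their items. Our goal is to show that at least half of them are cheap. Suppose, for a contradiction, that this fails.

Let $u$ be a leaf that is not cheap, with ancestors $h_t$, containers $W_t$ and budgets $b_t$. For $t<T$, let $s_t$ be the least scale $s$ such that $u$ is active in $(W_t,Y_{h_t}(s),s)$. Unbought sets only shrink, so

$$s_0\ge\dots\ge s_{T-1}>b_T\ge A/|S|.$$

In particular, $s_t/2$ is still a scale. Hence

$$N_t(u):=N(u)\cap Y_{h_t}(s_t/2)\quad\text{has weight in }(s_t/2,\,s_t].\tag{3}$$

By the pigeonhole principle, some set $S'$ of at least $|S|/\text{polylog}$ such leaves agrees on every $s_t$, $b_t$ and $\lfloor\log_2|W_t|\rfloor$. Fix one leaf of $S'$, and let $S_t$ be the parts of its ancestors. With logarithms to base $n$, define

$$a=\log A,\qquad\lambda=\log L,\qquad H_t=\log|W_t|,\qquad y_t=\log|S_t|,$$

$$d_t=H_{t-1}-H_t,\qquad\xi_t=\log s_t-a+y_0.$$

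Then $d_t\ge0$, $\sum_td_t\le1$, and $\xi_0\ge\dots\ge\xi_{T-1}\ge0$.

Property (iii), applied to a child's container, and property (iv) give

$$\alpha_{t-1}d_t-1/T^2\le y_{t-1}-y_t\le\alpha_td_t+o(1).$$

Since $y_T=0$, it follows that

$$y_i=\sum_{t>i}\alpha_td_t\pm O(1/T).\tag{4}$$

### 5.2 Unbought Elements Are Shared by Few Items

Choose levels $i_0<\dots<i_k=\tau<T$, and let $I=\{i_0,\dots,i_k\}\cup\{\tau+1,\dots,T\}$. Write $\bar t=\min\{t,\tau\}$.

**Lemma 4.** *There are numbers $\chi_t\ge0$ for $t\in I$, with $\chi_T=0$, such that*

$$\chi_t\ge y_t-\xi_t+\lambda\mathbf 1_{t=0}\ \ (t\le\tau),\qquad\chi_t\ge\chi_\tau-H_\tau+H_t-o(1)\ \ (t>\tau),\tag{5}$$

*and, summing over consecutive levels $i<j$ of $I$,*

$$a\le y_0-\xi_\tau-\sum\alpha_i\,(\chi_i-\chi_j+\xi_\tau-\xi_{\bar j})+O(1/T).\tag{6}$$

Proof. We consider only the nodes on paths to $S'$. To such a node $c$ of level $t$, assign the view $\nu_c=(W_c,Y_{h'}(s_{\bar t}),s_{\bar t})$, where $h'$ is its prefix of level $\bar t$. Every leaf $u\in S'$ below $c$ is active in this view, and $N_\tau(u)$ lies in its element set.

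Consider the pairs $(u,v)$ with $u\in S'$ and $v\in N_\tau(u)$, and give each the weight $w(v)$. Classify them by the densities of $v$ in the views on the path to $u$. By (3), we obtain scales $p_t$ and a set $E$ of pairs with

$$w(E)\ge s_\tau|S|/\text{polylog},$$

such that the density at each level $t\in I$ lies in $[p_t,2p_t)$. Put $\chi_t=-\log p_t$, and note that $p_T=1$.

For $t\le\tau$, the element $v$ survived the purchase at scale $s_t$. So $p_t<s_t/b_t$, which gives the first part of (5). For $t>\tau$, the active items form a subset of those at level $\tau$. So $p_t|W_t|<2p_\tau|W_\tau|$, which gives the second part.

For $c$ of level $t\in I$, put $B_c=B(\nu_c,p_t)$. Let $i<j$ be consecutive in $I$, and let $c$ have level $i$. Define

$$\psi_c(v)=\sum_{c':\,v\in B_{c'}}\frac{|S_{c'}|}{|S_c|},\qquad\kappa_i=\frac{2p_is_{\bar j}}{p_js_\tau},$$

where $c'$ ranges over the descendants of $c$ of level $j$. We show that $\psi_c(v)$ is small for most pairs.

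Fix $c'$, and let $D=B_{c'}\setminus B(\nu_c,2p_i)$. Define $\theta(u)=\min\{1,w(N(u)\cap D)/s_\tau\}$ on the active items of $\nu_c$, and $\theta=0$ on the rest of $W_c$. Every element of $D$ lies in the element set of $\nu_c$ and has density below $2p_i$ there. Also $w(D)\le s_{\bar j}/p_j$ by (2). So the mean of $\theta$ over $W_c$ is at most $\kappa_i$.

For $0\le z<1$, the set $\{\theta>z\}$ is a test of $c$. Property (iii) and Jensen's inequality give

$$\frac1{|S_c|}\sum_{u\in S_c}\theta(u)\le\Lambda\int_0^1\Big(\frac{|\{\theta>z\}|}{|W_c|}\Big)^{\alpha_i}dz\le\Lambda\kappa_i^{\alpha_i}.$$

When $\alpha_i=0$, the final bound is immediate.

For each $u\in S_c$, the pairs $(u,v)\in E$ with $v\in B_{c'}$ have $v\in D$. Their total weight is therefore at most $s_\tau\theta(u)$. Summing over $c'$ with the weights $|S_{c'}|/|S_c|$ yields

$$\sum_{(u,v)\in E,\ u\in S_c}w(v)\psi_c(v)\le s_\tau|S_c|\Lambda\kappa_i^{\alpha_i}.$$

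Delete the pairs below $c$ with $\psi_c(v)>\Lambda^2\kappa_i^{\alpha_i}$. Over all nodes and levels, Markov's inequality bounds the deleted weight by $Ts_\tau|S|/\Lambda$. The remaining set $E'$ thus has weight at least $w(E)/2$.

Let $m_c(v)$ count the items $u\in S_c$ with $(u,v)\in E'$. We claim that, for $c$ of level $i\in I$,

$$m_c(v)\le|S_c|\prod_{t\in I,\ i\le t<T}\Lambda^2\kappa_t^{\alpha_t}.$$

This holds at level $T$. At a higher node, $m_c(v)=\sum_{c'}m_{c'}(v)$, and only the nodes $c'$ with $v\in B_{c'}$ contribute. If $m_c(v)>0$, then $\psi_c(v)\le\Lambda^2\kappa_i^{\alpha_i}$. The claim follows by induction.

All elements that occur in $E'$ lie in $N(S)$, which weighs at most $1$. Summing over the nodes of level $i_0$ gives $w(E')\le|S|\Lambda^{2T}\prod_i\kappa_i^{\alpha_i}$. Hence

$$s_\tau\le\text{polylog}\cdot\Lambda^{2T}\prod_i\kappa_i^{\alpha_i}.$$

Taking logarithms proves (6). □

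### 5.3 Combining the Inequalities

Let $k\le3$ and $\gamma_j=\alpha_{i_j}$. Let $\beta\in[\gamma_k,1]$ be a multiple of $1/T$. Define

$$F(\alpha)=\begin{cases}\alpha,&\alpha\le\gamma_0,\\(1-\gamma_j)\alpha,&\gamma_j<\alpha\le\gamma_{j+1},\ j<k,\\\max\{(1-\beta)\alpha,\ \beta(1-\alpha)\},&\alpha>\gamma_k.\end{cases}$$

**Lemma 5.** *For every such choice,*

$$a\le\sum_td_tF(\alpha_t)+\sum_{j<k}\gamma_j(\xi_{i_j}-\xi_\tau)-(1-\beta)\xi_\tau-\beta\lambda\mathbf 1_{\tau=0}+O(1/T).\tag{7}$$

Proof. The terms of the sum in (6) with $i\ge\tau$ add up to $\alpha_\tau\chi_\tau+\frac1T\sum_{t>\tau}\chi_t$. Use the second part of (5) for $t\le\beta T$, and use $\chi_t\ge0$ for larger $t$. This shows that these terms total at least

$$\beta\chi_\tau-\sum_{t>\tau}d_t\max\{\beta-\alpha_t,0\}-O(1/T).$$

In the resulting lower bound on the sum, each $\chi_{i_j}$ has a nonnegative coefficient, because $\gamma_0\le\dots\le\gamma_{k-1}\le\beta$. We may therefore substitute the first part of (5).

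The terms in $\xi$ and $\lambda$ become those displayed in (7). The remaining terms are

$$y_0-\sum_{j<k}\gamma_j(y_{i_j}-y_{i_{j+1}})-\beta y_\tau+\sum_{t>\tau}d_t\max\{\beta-\alpha_t,0\}.$$

By (4), they equal $\sum_td_tF(\alpha_t)\pm O(1/T)$. □

Proof of Lemma 2. We average instances of (7) in two ways.

*First average.* Take $k=0$. Give weight $2/3$ to $(\gamma_0,\beta)=(0,\frac12)$ and weight $1/3$ to $(\gamma_0,\beta)=(\frac12,1)$. For $\alpha>0$, the averaged function is

$$\tfrac13\max\{\alpha,1-\alpha\}+\tfrac13\min\{\alpha,1-\alpha\}=\tfrac13.$$

The terms in $\xi$ are nonpositive. Hence $a\le(1-\lambda)/3+O(1/T)$.

*Second average.* Let $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(0.3,\,0.45,\,0.6,\,0.7)$. Use the four prefixes of this sequence as follows.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\beta$ | 1/2 | 2/3 | 1 | 1 |
| weight | 0.4 | 0.3 | 0.1 | 0.2 |

The terms in $\xi$ sum to

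$$-0.02\,\xi_{i_0}-0.055\,\xi_{i_1}+0.045\,\xi_{i_2}-0.27\,\xi_{i_3}.$$

This is nonpositive because $\xi_{i_2}\le\xi_{i_1}$. The averaged function is convex on each interval below, so it suffices to check the endpoints.

| Interval | Averaged $F(\alpha)$ | Upper bound |
|---|---|---|
| $(0,0.3]$ | $\alpha$ | 0.3 |
| $(0.3,0.45]$ | $0.2+0.22\alpha$ | 0.299 |
| $(0.45,0.6]$ | $0.2\max\{\alpha,1-\alpha\}+0.2(1-\alpha)+0.165\alpha$ | 0.299 |
| $(0.6,0.7]$ | $0.28\alpha+\max\{0.1\alpha,\,0.2(1-\alpha)\}+0.1(1-\alpha)$ | 0.296 |
| $(0.7,1]$ | $0.3\alpha+0.3(1-\alpha)$ | 0.3 |

Hence $a\le3/10+O(1/T)$.

The definition of $A$ gives $a\ge\min\{3/10,(1-\lambda)/3\}+\varepsilon/2$. For $T$ large enough, this contradicts one of the two bounds. So at least half of the leaves are cheap.

By (i), at least $|S|/\text{polylog}$ cheap leaves have the same sequence of budgets. By (ii), this sequence is a shape. A node of level $t\ge1$ on their paths carries between $b_t|S|/(2A)$ and $b_t|S|/A$ items, and the root carries $|S|$. A node of level $t-1$ therefore has at most $k_t$ children on these paths, so the paths form a block.

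Remove the items of this block from $S$ and repeat. The remaining set still costs at most $1$, and it is empty after $(\log n)^{O(T)}$ repetitions. □

## 6 Concluding Remarks

Given exact inference and one ML instantiation, the search over partial instantiations loses only $O(n^{\varepsilon}\min\{Ln^{3/10},L^{2/3}n^{1/3}\})$ in the Bayes factor, whatever the dependence among the targets. For priors that mix a bounded number of product distributions, the exponent is $1/4$. Under the Hypergraph Dense versus Random conjecture, it cannot be improved once two components are allowed.

The general exponent is not settled. For evidence of constant probability, it lies between the conditional lower bound $1/4$ and our upper bound $3/10$. The degree of the polynomial running time also grows quickly with $1/\varepsilon$, and we make no claim about practical performance.
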